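# Optimism as an Inverse Temperature: The Law of the Policy Learned by Free Energy Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free energy planning has two parameters. The precision $\alpha$ is the inverse temperature of the agent's actions. The optimism $\beta$ tilts a posterior over models that is used only for planning. We show that $\beta$ is nevertheless the inverse temperature of something observable: the policy with which a learning agent ends up. A perfectly rational agent that raises its optimism gradually to $\beta$ settles on a policy $\pi$ with probability $\exp(-\beta U(\pi)+o(\beta))$. Below an explicit threshold, the energy $U(\pi)$ is exactly the sum of the positive advantages over $\pi$. This holds in every generic finite MDP that is irreducible or has exploring starts. No learner that explores as little has a better exponent, and no learner that is as reliable explores less. We also find the critical constant for logarithmic optimism schedules and, for one-step problems, the complete limit law of the final action.

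## 1 Introduction

Penalizing a policy by its Kullback-Leibler divergence from a prior turns Bellman's equation into a free energy recursion, and the optimal policy into a Boltzmann distribution with inverse temperature $\alpha$ [2,3]. Grau-Moya, Leibfried, Genewein and Braun [1] added a second penalty, which lets the agent bias its posterior over transition models with strength $\beta$. They also used the planner for learning, by updating the posterior and replanning after every step.

The two parameters enter the recursion in the same way, but only $\alpha$ describes a distribution of behavior. We ask whether $\beta$ is also the inverse temperature of something the agent does. It is remarked in [1] that $\beta$ ceases to matter once data have removed the model uncertainty. An agent with $\alpha=\infty$ does not collect those data, however. It abandons actions after finitely many trials, as in the classical examples of incomplete learning [4,5], so its final policy is random.

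We show that the final policy obeys a Boltzmann law,
$$
\mathbb P(\text{the agent settles on }\pi)=\exp\Big(-\beta\sum_{s,a}\big(Q^\pi(s,a)-V^\pi(s)\big)_+ +o(\beta)\Big),
$$
as long as no advantage exceeds an explicit threshold. We also determine the exponent beyond that threshold. The lower bound requires that all states keep being visited and that $\beta$ is raised gradually. A corresponding upper bound on the final loss needs neither condition. Exact exponents of this kind were known for bandit algorithms [9], while for reinforcement learning in MDPs we know only of upper bounds on regret tails [18].

## 2 Background and Notation

Let $\mathcal S$ be a finite set of states and $\mathcal X$ a finite set of state-action pairs $x=(s,a)$. Playing $x$ produces an outcome $o$ from a finite set $O_x$, with known reward $R_x(o)\in[0,1]$ and known next state $s_x(o)$. The unknown *environment* $P$ consists of a strictly positive distribution $P_x$ on each $O_x$. We write $\Delta_x$ for the simplex on $O_x$ and $D$ for the Kullback-Leibler divergence. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

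For $F\in[0,H]^{\mathcal S}$, define the continuation values and the advantage of $x$ by
$$
f_x^F(o)=R_x(o)+\gamma F(s_x(o))\in[0,H],\qquad A_x(F)=P_x\cdot f^F_x-F(s).
$$
A policy $\pi$ is a set containing one pair for each state. Its value $V^\pi$ solves $A_x(V^\pi)=0$ for $x\in\pi$, and $V^*$ is the optimal value. We use the standard comparison
$$
H\min_{x\in\pi}A_x(F)\le V^\pi-F\le H\max_{x\in\pi}A_x(F).\tag{1}
$$

We call $P$ *generic* if, for every $\pi$ and $x\notin\pi$, the number $V^\pi(s)$ is neither the $P_x$-mean nor an entry of $f_x^{V^\pi}$. Since $V^\pi$ does not depend on $R_x$, this holds for Lebesgue-almost all rewards. A generic environment has a unique optimal policy $\pi^*$.

We call the MDP *covering* in either of two cases:

- Every policy induces an irreducible chain.
- There are exploring starts: after observing each outcome, the agent is moved with a fixed positive probability to a uniformly random state.

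In both cases there are $K$ and $p_0>0$ with the following property. Whatever the past and the choice of actions, the next $K$ steps form a *tour*, meaning that the agent acts in every state, with probability at least $p_0$. To see this in the first case, start from a target state and repeatedly add the states at which every action can lead into the current set. The set grows to $\mathcal S$, because otherwise some policy would keep its complement closed.

### 2.1 The Learning Agent

Each pair has an independent *tape* of i.i.d. outcomes, and the $n$-th play of $x$ reveals the $n$-th entry. Let $q_{x,n}$ be the empirical distribution of the first $n$ entries, with $q_{x,0}$ arbitrary. Let $\mu_{x,n}$ be the posterior obtained from a fixed Dirichlet prior $\mu_x$. The backup of [1] is
$$
C^\beta_{x,n}(f)=\frac1\beta\log\int e^{\beta\,\theta\cdot f}\,\mu_{x,n}(d\theta).
$$
At time $t\ge1$, having played each $x$ exactly $n_t(x)$ times, the agent solves the recursion of [1] with $\alpha=\infty$,
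$$
Q_t(x)=C^{\beta_t}_{x,n_t(x)}\big(f_x^{F_t}\big),\qquad F_t(s)=\max_a Q_t(s,a).\tag{2}
$$
It then plays a maximizing pair $x_t$, breaking ties by a fixed rule. Backups are monotone and commute with adding constants, so (2) has a unique solution in $[0,H]^{\mathcal S}$. For the same reason, the solutions for two families of backups satisfy
$$
C\le C'+\epsilon\quad\Longrightarrow\quad F\le F'+H\epsilon.\tag{3}
$$

A positive deterministic schedule $(\beta_t)$ has *level* $b$ if $\beta_t=b$ for all large $t$. The constant schedule of [1] is one example. Another is a *ramp* $\beta_t=\min(r_t,b)$, where $(r_t)$ is a fixed positive, nondecreasing, unbounded sequence and $r_t/t$ is nonincreasing with limit $0$.

We write $N(x)$ for the total number of plays of $x$. The event $\mathsf S_\pi$ that the agent *settles on* $\pi$ means that $N(x)<\infty$ for all $x\notin\pi$.

### 2.2 The Backup for Large $\beta$

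For $0\le u<\infty$ put
$$
G(u,q,f)=\sup_{\theta:\,D(q\|\theta)<\infty}\big\{\theta\cdot f-uD(q\|\theta)\big\},
$$
and let $G(\infty,q,f)=q\cdot f$. Note that $G(0,q,f)=\max f$. This is the reward-biased likelihood index of Kumar and Becker [6], applied to a single pair. Part (b) below is a uniform form of the Laplace principle for posteriors (cf. [7]).

**Lemma 1.**

(a) *$G$ is continuous on the compact set $[0,\infty]\times\Delta_x\times[0,H]^{O_x}$. It is convex and nonincreasing in $u$, and $q\cdot f\le G(u,q,f)\le q\cdot f+H^2/(8u)$.*

(b) *As $\beta\to\infty$, $\sup_{n,f}|C^\beta_{x,n}(f)-G(n/\beta,q_{x,n},f)|\to0$, uniformly over all data.*

(c) *With $P_x$ in place of $q_{x,n}$, this supremum tends to $0$ almost surely, and in probability uniformly in $P$.*

(d) *Under a ramp, $\max_x|Q_{t+1}(x)-Q_t(x)|\to0$ as $\min(t,\beta_t)\to\infty$, uniformly over $b$ and over all runs.*

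*Proof.* (a) Convexity, monotonicity and the lower bound are immediate. The upper bound follows from Pinsker's inequality, $(\theta-q)\cdot f\le H\sqrt{D(q\|\theta)/2}$.

For $\delta\le1/2$, replacing $\theta$ by any point of $(1-\delta)\theta+\delta\Delta_x$ lowers the objective by at most $\delta(H+2u)$. Hence the supremum may be restricted to strictly positive $\theta$. Moreover, for bounded $u$, $G$ is the uniform limit of the continuous functions obtained by restricting to $\theta\ge\delta/|O_x|$. The two bounds give continuity at $u=\infty$.

(b) Let $u=n/\beta$, $q=q_{x,n}$ and
$$
Z(f)=\int e^{\beta(\theta\cdot f-uD(q\|\theta))}\mu_x(d\theta),
$$
so that $C^\beta_{x,n}(f)=\beta^{-1}\log (Z(f)/Z(0))$. The prior has full support, so all the sets $(1-\delta)\theta+\delta\Delta_x$ have prior mass at least some $c_\delta>0$. Therefore
$$
G(u,q,f)-\delta(H+2u)+\beta^{-1}\log c_\delta\le\beta^{-1}\log Z(f)\le G(u,q,f).
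$$
Since $G(u,q,0)=0$, this gives uniform convergence on $u\le L$ for every $L$.

For $u>L$ put $\beta'=n/L>\beta$. Jensen's inequality gives
$$
H-C^{\beta'}_{x,n}(H-f)\le C^\beta_{x,n}(f)\le C^{\beta'}_{x,n}(f).
$$
By the case $u=L$ and part (a), both $C^\beta_{x,n}(f)$ and $G(u,q,f)$ are within $H^2/(8L)+o(1)$ of $q\cdot f$. Now let $L\to\infty$.

(c), (d) If $n\le\sqrt\beta$, all backups and values of $G$ concerned are uniformly close to $\max f$. If $n>\sqrt\beta$, we use (b) and the uniform continuity of $G$. For (c), Hoeffding's inequality controls $\sup_{n>\sqrt\beta}\|q_{x,n}-P_x\|_1$. For (d), one step changes $q_{x,n}$ by $O(1/n)$ and multiplies $n/\beta_t$ by $1+O(1/n+1/t)$, and we conclude by (3). ∎

## 3 Energy and Exploration Cost

### 3.1 The Cost of Abandoning an Action

Suppose an action has empirical distribution $q$ and competes with a value $v>q\cdot f$. Define
$$
\tau(q,f,v)=\sup_{\theta:\ \theta\cdot f>v}\frac{\theta\cdot f-v}{D(q\|\theta)},\qquad\sup\emptyset=0.
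$$
This is the smallest $u$ with $G(u,q,f)\le v$, and it is finite by Lemma 1(a). Since $G$ is convex and nonincreasing in $u$, with limit below $v$,
$$
G(u,q,f)>v\ \text{ for }u<\tau,\qquad G(u,q,f)<v\ \text{ for }u>\tau.\tag{4}
$$
Thus the action loses the comparison after about $\tau\beta$ trials. If $P$ has a unique optimal policy, we put $\tau_x=\tau(P_x,f_x^{V^*},V^*(s))$ for $x\notin\pi^*$.

A *learner* is any family of strategies indexed by $b$. The strategies may be randomized and history-dependent, but they may not depend on $P$. We call a learner *frugal* if
$$
\mathbb P\big(N(x)\le(\tau_x+\epsilon)b\big)\to1\qquad(b\to\infty)
$$
for every $P$ with a unique optimal policy, every $x\notin\pi^*$ and every $\epsilon>0$.

### 3.2 The Energy of a Policy

An action with true distribution $p$ and $p\cdot f>v$ is abandoned only after misleading data. The cheapest such data have rate
$$
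J(p,f,v)=\inf\big\{uD(q\|p):\ 0\le u<\infty,\ G(u,q,f)\le v\big\},\qquad\inf\emptyset=\infty.
$$
We define the *energy* and the *total advantage* by
$$
U(F)=\sum_{x:\,A_x(F)>0}J\big(P_x,f^F_x,F(s)\big),\qquad U_0(F)=\sum_xA_x(F)_+,
$$
and abbreviate $U(\pi)=U(V^\pi)$ and $U_0(\pi)=U_0(V^\pi)$. For $h\ge0$, let $\mathrm{Ent}_p(h)=\sum_op_oh_o\log\frac{h_o}{p\cdot h}$, where terms with $h_o=0$ vanish.

**Lemma 2.** *Let $p$ be strictly positive and $A=p\cdot f-v>0$.*

(a) *$J(p,f,v+\eta)\to J(p,f,v)$ as $\eta\downarrow0$.*

(b) *$J(p,f,v)\ge A$, with equality if and only if $A\le\mathrm{Ent}_p(\max f-f)$.*

(c) *If $v$ is not an entry of $f$, then $J(p,f,v)$ is the infimum of $\tau(q,f,v)D(q\|p)$ over strictly positive $q$ with $q\cdot f<v$.*

*Proof.* (a) By Lemma 1(a) and Pinsker's inequality,
$$
G(u,q,f)\le v+A/2\quad\Longrightarrow\quad D(q\|p)\ge\kappa:=A^2/(2H^2).\tag{5}
$$
So feasible points of bounded cost lie in a compact set. Continuity of $G$ gives (a), and shows that a finite infimum is attained.

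(b) For feasible $(u,q)$, the choice $\theta=p$ gives $v\ge p\cdot f-uD(q\|p)$. Hence $J\ge A$. Equality holds exactly when there is a point $(u,q)$ with $uD(q\|p)=A$ for which $p$ maximizes the concave function $\theta\cdot f-uD(q\|\theta)$.

The first-order condition for this is $uq_o=p_o(\lambda-f_o)$ for some $\lambda\ge\max f$. It gives $uD(q\|p)=\mathrm{Ent}_p(\lambda-f)$. This function of $\lambda$ is continuous and tends to $0$, and its derivative is nonpositive by Jensen's inequality. It therefore takes the value $A$ exactly when $A\le\mathrm{Ent}_p(\max f-f)$.

(c) Each point $(\tau(q,f,v),q)$ is feasible, which gives one inequality. Conversely, let $(u,q)$ be feasible, so that $q\cdot f\le v$. If $q\cdot f=v$, then $f$ is not constant on the support of $q$. Moving mass $\epsilon$ within that support gains order $\epsilon$ at divergence $O(\epsilon^2)$, which contradicts $G\le v$.

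Hence $q\cdot f<v$, and (4) gives $G(u',q,f)<v$ for all $u'>u$. This inequality persists for strictly positive $q'$ near $q$, so $\tau(q',f,v)\le u'$. Let $q'\to q$ and then $u'\downarrow u$. ∎

In particular $U\ge U_0$. Taylor's formula gives $\mathrm{Ent}_p(h)\ge\mathrm{Var}_p(h)/(2\max h)$. So $U(\pi)=U_0(\pi)$ whenever each positive advantage is at most the variance of its continuation values divided by twice their range.

## 4 Limit Laws

### 4.1 The Boltzmann Law

**Theorem 1.** *For each $b$, let the agent use a schedule of level $b$.*

(a) *In every MDP with generic $P$, the agent almost surely settles on some policy.*

(b) *In every MDP and for every $\delta>0$, the probability that it settles on a policy $\pi$ with $V^\pi(s)\le V^*(s)-\delta$ at some state $s$ visited infinitely often is at most $\exp(-(1-\gamma)\delta b+o(b))$.*

(c) *If the MDP is covering, then $\limsup_{b\to\infty}b^{-1}\log\mathbb P(\mathsf S_\pi)\le-U(\pi)$ for every $\pi$.*

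(d) *If the MDP is covering, $P$ is generic and the schedule is a ramp, then for every $\pi$*
$$
\lim_{b\to\infty}\frac1b\log\mathbb P(\mathsf S_\pi)=-U(\pi).
$$

We derive the theorem from three propositions. The first bounds the probability that the free energy ever comes near a given vector.

**Proposition 1.** *For every $F$ and $w<U(F)$ there is $\eta>0$ such that, for all large $b$ and every schedule,*
$$
\mathbb P\big(\exists t:\ \beta_t=b,\ \|F_t-F\|_\infty\le\eta\big)\le e^{-wb}.
$$

*Proof.* Since $Q_t(x)\le F_t(s)$, the event implies, for every $x$, the event
$$
B_x=\{\exists n:\ C^b_{x,n}(f^F_x)\le F(s)+2\eta\}.
$$
The events $B_x$ depend on different tapes, so they are independent.

Fix $x$ with $A_x(F)>0$, abbreviate $(p,f,v)=(P_x,f_x^F,F(s))$, and let $j<J(p,f,v)$. By Lemma 2(a), for small $\eta$ and $\delta$ we have $3\eta\le A_x(F)/2$ and $(1-\delta)J(p,f,v+3\eta)\ge j$.

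For large $b$, Lemma 1(b) shows that $B_x$ implies $G(n/b,q,f)\le v+3\eta$ for some $n\ge1$ and $q=q_{x,n}$. By (5) and the definition of $J$, any such $(n,q)$ satisfies
$$
nD(q\|p)\ge bj+\delta\kappa n.
$$
There are at most $(n+1)^{|O_x|}$ empirical distributions of $n$ samples, and each has probability at most $e^{-nD(q\|p)}$. Summing over $n$ gives $\mathbb P(B_x)=O(e^{-bj})$. Multiply these bounds, choosing the numbers $j$ so that their sum exceeds $w$. ∎

The second proposition describes typical runs. The difficulty is that optimism at one state can make a bad action attractive at another. The tours show that this effect dies out.

**Proposition 2.** *Let the MDP be covering, let $P$ have a unique optimal policy, and let $\beta_t=\min(r_t,b)$ be a ramp. For every $\epsilon>0$ there is $t_0$ such that, for each $b\in[r_{t_0},\infty]$, with probability at least $1-\epsilon$,*
$$
(\tau_x-\epsilon)\beta_t\le n_t(x)\le(\tau_x+\epsilon)\beta_t+t_0\qquad\text{for all }t\ge t_0,\ x\notin\pi^*.
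$$

*Proof.* Fix a small $\eta>0$ and put $L=H^2/(8\eta)$. By uniform continuity, choose $\delta\in(0,1/2)$ so that always $G((1-\delta)u,q,f)\le G(u,q,f)+\eta$. For large $t_0$, the following statements hold together with probability at least $1-\epsilon$.

1. For $t\ge t_0/2$, every backup $C^{\beta_t}_{x,n}(f)$ is within $\eta$ of $G(n/\beta_t,P_x,f)$. This is Lemma 1(c).
2. For $t\ge t_0/2$, every pair played at one of the times $t,\dots,t+K-1$ has $Q_t(x)\ge F_t(s)-\eta$. This is Lemma 1(d).
3. For $t\ge t_0$, the interval $[(1-\delta)t,t]$ contains more than $|\mathcal X|(Lr_t+1)$ disjoint tours. Indeed $r_t=o(t)$, so by the Azuma-Hoeffding inequality this fails with probability exponentially small in $t$, uniformly in $b$.

Fix $t\ge t_0$. Each pair is played at most $L\beta_t+1$ times while its count is below $L\beta_t$. So one of the tours in statement 3, starting at some time $t'$, uses only pairs with $n_{t'}(x)\ge L\beta_t\ge L\beta_{t'}$. These pairs contain a policy $\sigma$. Statements 1 and 2 and Lemma 1(a) give $A_x(F_{t'})\ge-3\eta$ for $x\in\sigma$. By (1),
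$$
F_{t'}\le V^\sigma+3H\eta\le V^*+3H\eta.
$$

Because $\beta_t/t$ is nonincreasing, every pair satisfies $n_t(x)/\beta_t\ge(1-\delta)n_{t'}(x)/\beta_{t'}$. The backups at time $t$ therefore exceed those at time $t'$ by at most $3\eta$. They are also at least $P_x\cdot f-\eta$. By (3),
$$
V^*-H\eta\le F_t\le V^*+6H\eta.
$$
With $g_x(u)=G(u,P_x,f_x^{V^*})-V^*(s)$, it follows that
$$
\big|Q_t(x)-F_t(s)-g_x(n_t(x)/\beta_t)\big|\le13H\eta.
$$

By (4), we may have chosen $\eta$ so that, for all $x\notin\pi^*$, we have $g_x(\tau_x+\epsilon)<-13H\eta$, and also $g_x(\tau_x-\epsilon)>13H\eta$ if $\tau_x\ge\epsilon$. The inequality $Q_t(x)\le F_t(s)$ then gives the lower bound on $n_t(x)$.

A pair is played only when $Q_t(x)=F_t(s)$. For $t\ge t_0$ this forces $n_t(x)<(\tau_x+\epsilon)\beta_t$. As $\beta_t$ is nondecreasing, the upper bound follows. ∎

In particular, the ramped agent is frugal. To pass from typical runs to rare ones we use the change of measure of Lai and Robbins [8], as Fan and Glynn [9] do for regret tails.

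Let $P$ and $P'$ be environments. Let $E_b$ be an event about a finite or infinite run of a learner, on which each $x$ with $P_x\ne P'_x$ is played at most $u_xb$ times. Along any sequence $b\to\infty$ on which $\mathbb P'(E_b)$ stays bounded away from $0$,
$$
\liminf\frac1b\log\mathbb P(E_b)\ge-\sum_xu_xD(P'_x\|P_x).\tag{6}
$$
Indeed, $E_b$ depends on the differing tapes only through their first $\lfloor u_xb\rfloor$ entries. If $\Lambda$ is the log-likelihood ratio of those entries, then $\mathbb P(E_b)=\mathbb E'[e^{-\Lambda}\mathbf 1_{E_b}]$. By the law of large numbers, $\Lambda/b\to\sum_xu_xD(P'_x\|P_x)$ in $\mathbb P'$-probability, which proves (6).

**Proposition 3.** *Every frugal learner satisfies $\liminf_{b\to\infty}b^{-1}\log\mathbb P(\mathsf S_\pi)\ge-U(\pi)$ for every generic $P$ and every $\pi$.*

*Proof.* Assume $U(\pi)<\infty$. For each $x$ with $A_x(V^\pi)>0$, let $P'_x$ nearly attain the infimum in Lemma 2(c). Let $P'_x=P_x$ for all other pairs.

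The value of $\pi$ is the same in $P'$ as in $P$. By construction and genericity, all pairs outside $\pi$ have negative advantage in $P'$. So $\pi$ is the unique optimal policy of $P'$. Write $\tau'_x$ for the corresponding constants.

The event that $N(x)\le(\tau'_x+\epsilon)b$ for all $x\notin\pi$ is contained in $\mathsf S_\pi$, and its $\mathbb P'$-probability tends to $1$. Apply (6), and note that $\sum_x(\tau'_x+\epsilon)D(P'_x\|P_x)$ can be made arbitrarily close to $U(\pi)$. ∎

*Proof of Theorem 1.* Fix $b$. The backup of a pair played finitely often is eventually constant. The backup of a pair played infinitely often converges almost surely to $P_x\cdot f$, uniformly in $f$, because its posterior concentrates at $P_x$. By (3), $F_t$ converges to some $F_\infty$, and $A_x(F_\infty)=0$ for every pair played infinitely often.

Let $\mathcal S_\infty$ be the set of states visited infinitely often. Almost surely it contains all successors of the pairs played infinitely often. Hence $F_\infty=V^\pi$ on $\mathcal S_\infty$ for every policy $\pi$ that uses such pairs on $\mathcal S_\infty$.

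(a) Take such a policy $\pi$. A pair $x\notin\pi$ played infinitely often would have $A_x(V^\pi)=A_x(F_\infty)=0$, which genericity excludes.

(b) Let $0<\delta'<\delta$. On the event in question, $F_t$ eventually lies in the compact set $\{F:\max(V^*-F)\ge\delta'\}$. On this set, $U(F)\ge\max_xA_x(F)\ge(1-\gamma)\delta'$ by Lemma 2(b) and (1). Cover the set by finitely many of the neighborhoods from Proposition 1, and let $\delta'\uparrow\delta$.

(c) Here $\mathcal S_\infty=\mathcal S$, so $F_t\to V^\pi$ on $\mathsf S_\pi$. Apply Proposition 1.

(d) Combine (c) with Propositions 2 and 3. ∎

With a single state, no ramp is needed in (d). An action is then played only if its backup is at least that of the optimal action. Under the constant schedule, Lemma 1 turns this into $g_x(n_t(x)/b)\ge-o(1)$, so the agent is frugal by (4).

### 4.2 Optimality

Call a learner *reliable* if it obeys the Boltzmann bound
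$$
\limsup_{b\to\infty}b^{-1}\log\mathbb P(\mathsf S_\pi)\le-U_0(\pi)\qquad\text{for all }P\text{ and }\pi.
$$
This requirement mentions neither priors nor free energies. The free energy agent meets it with the least possible exploration, for all environments and actions at once.

**Theorem 2.** *Let the MDP be covering.*

(a) *The ramped agent is frugal and reliable. If $P$ has a unique optimal policy, then $N(x)/b\to\tau_x$ in probability for all $x\notin\pi^*$.*

(b) *No frugal learner has an exponent larger than $U(\pi)$, for any generic $P$ and any $\pi$.*

(c) *For every reliable learner, every $P$ with a unique optimal policy, every $x\notin\pi^*$ and every $\epsilon>0$,*
$$
\mathbb P\big(\mathsf S_{\pi^*}\text{ and }N(x)\le(\tau_x-\epsilon)b\big)\to0.
$$

*Proof.* Part (a) follows from Proposition 2, Theorem 1(c) and $U\ge U_0$. Part (b) is Proposition 3.

For (c), assume $u=\tau_x-\epsilon\ge0$. By (4) there is a strictly positive $\theta$ with
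$$
A:=\theta\cdot f_x^{V^*}-V^*(s)>uD(P_x\|\theta).
$$
Let $\tilde P$ be $P$ with $P_x$ replaced by $\theta$. In $\tilde P$ we have $U_0(\pi^*)=A$. If the probability in (c) did not tend to $0$, then (6) would give
$$
\tilde{\mathbb P}(\mathsf S_{\pi^*})\ge\exp\big(-buD(P_x\|\theta)-o(b)\big)
$$
along a subsequence. This contradicts reliability. ∎

### 4.3 The Critical Annealing Schedule

If $\beta$ is an inverse temperature, one expects a critical logarithmic schedule, as in simulated annealing [10]. Define the expected regret and the smallest nonzero energy by
$$
\mathrm{Reg}(T)=\sum_x|A_x(V^*)|\,\mathbb E\,n_{T+1}(x),\qquad U_*=\min_{\pi\ne\pi^*}U(\pi)>0.
$$

**Theorem 3.** *Let the MDP be covering, let $P$ be generic, and let $\beta_t=c\log(1+t)$ with $c>0$. Then*
$$
\mathrm{Reg}(T)=\begin{cases}\Big(c\sum_{x\notin\pi^*}|A_x(V^*)|\,\tau_x+o(1)\Big)\log T&\text{if }cU_*>1,\\[4pt] T^{\,1-cU_*+o(1)}&\text{if }cU_*<1.\end{cases}
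$$

*Proof.* Fix $0<w<U_*$. By Proposition 1 there is $\eta>0$ such that
$$
\mathbb P\big(\|F_t-V^\sigma\|_\infty\le4H\eta\text{ for some }\sigma\ne\pi^*\big)=O(t^{-cw}).\tag{7}
$$
Choose $L$ larger than $H^2/(8\eta)$ and all $\tau_x$. By Hoeffding's inequality we may also take $L$ so large that, with probability $1-O(t^{-2})$,
$$
\|q_{x,n}-P_x\|_1\le\eta/H\quad\text{for all }x\text{ and all }n\ge L\beta_t.\tag{8}
$$

Call step $t$ *early* if $n_t(x_t)<L\beta_t$. Each pair accounts for at most $L\beta_T+1$ early steps up to time $T$. Let $E_t$ be the event that $x_t\notin\pi^*$ and step $t$ is not early.

Given $E_t$, the steps $t,\dots,t+K-1$ form a tour with probability at least $p_0$. Suppose they do, that none of them is early, and that (8) holds. The pairs played then contain a policy $\sigma\ni x_t$, and all of them have $n_t(x)\ge L\beta_t$. For large $t$, Lemma 1(a), (b), (d) and (8) give $|A_x(F_t)|\le4\eta$ on $\sigma$. By (1), the event in (7) occurs.

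Each early step lies in at most $K$ of these windows. So for all large $t_1$,
$$
p_0\sum_{t=t_1}^T\mathbb P(E_t)\le O\Big(\sum_{t\le T}t^{-cw}\Big)+K|\mathcal X|(L\beta_{T+K}+1)\,\mathbb P\Big(\bigcup_{t\ge t_1}E_t\Big).
$$
Proposition 2 with $b=\infty$ gives $n_t(x)/\beta_t\to\tau_x<L$ almost surely for $x\notin\pi^*$. The last probability therefore tends to $0$ as $t_1\to\infty$.

For $x\notin\pi^*$, the count $n_{T+1}(x)$ exceeds $\min(n_{T+1}(x),L\beta_T+1)$ by at most $\sum_{t\le T}\mathbf 1_{E_t}$. Bounded convergence now yields
$$
(\tau_x-o(1))\beta_T\le\mathbb E\,n_{T+1}(x)\le(\tau_x+o(1))\beta_T+O\Big(\sum_{t\le T}t^{-cw}\Big).
$$
Letting $w\uparrow U_*$ proves the first case and the upper bound in the second.

For the remaining lower bound, take $\pi\ne\pi^*$ with $U(\pi)=U_*$, and take $P'$ as in Proposition 3. Consider the event that, up to time $T$, every state is visited at least $p_0T/(2K)$ times and every $x\notin\pi$ is played at most $(\tau'_x+\epsilon)\beta_T$ times. Its $\mathbb P'$-probability tends to $1$. By (6) with $b=\beta_T$, its $\mathbb P$-probability is at least $T^{-cU_*-\epsilon'}$ for large $T$, where $\epsilon'$ can be made arbitrarily small. On this event, a pair in $\pi\setminus\pi^*$ is played $\Omega(T)$ times. ∎

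### 4.4 The Exact Law for One-Step Problems

Theorem 1 does not resolve value differences of order $1/b$. With a single state we can do so, and for the constant schedule of [1].

**Theorem 4.** *Suppose there is one state, no reward vector $R_a$ is constant, and $\beta_t=b$ for all $t$. Let $m_a=P_a\cdot R_a$, and let the $\xi_a$ be independent standard exponential variables. As $b\to\infty$, uniformly over compact sets of environments,*
$$
\mathbb P(\text{the agent settles on }a)-\mathbb P\Big(a=\arg\max_{a'}\big(m_{a'}-\xi_{a'}/b\big)\Big)\to0.
$$

The second probability is the exponomial choice model [13]. It depends neither on the priors nor on the reward variances. For two actions with gap $\delta$, the worse one is kept with probability $\frac12e^{-b\delta}+o(1)$.

*Proof.* The agent plays the action with the largest index $C^b_{a,n_t(a)}(R_a)$. Following Weber's argument for index policies [11], we consider the smallest value of each index, and write
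$$
\inf_nC^b_{a,n}(R_a)=m_a-Y_a/b.
$$
The $Y_a$ are independent. They are nonnegative because the index tends to $m_a$. If one action has a strictly larger infimum than all others, then each other action can be played only until its index drops below that infimum. The agent therefore settles on this action.

We show that $\mathbb P(Y_a>y)\to e^{-y}$ for each $y>0$, uniformly in $P$. This suffices. The limit law is continuous, so the convergence is also uniform in $y$, and we may replace the $Y_a$ by the $\xi_a$ one at a time. The resulting lower bounds on the settling probabilities sum to $1-o(1)$, so they are sharp.

Drop the subscript $a$ and write $p=P_a$. Let $\sigma^2=\mathrm{Var}_p(R)$, and let $W_n$ be the sum of the first $n$ centered rewards. Let $\phi_o$ be the parameters of $\mu_n$, with sum $\nu=n+O(1)$. The posterior mean $\bar m_n$ of $\theta\cdot R$ satisfies $\nu(\bar m_n-m)=W_n+O(1)$.

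The Stein identity for the Dirichlet distribution [12] states that, for smooth $h$,
$$
\mathbb E_{\mu_n}\Big[\sum_{o,o'}\theta_o(\mathbf 1_{o=o'}-\theta_{o'})\partial_o\partial_{o'}h+\sum_o(\phi_o-\nu\theta_o)\partial_oh\Big]=0.
$$
Take $h=e^{\lambda\theta\cdot R}$, and let $\psi_\lambda\propto h\,\mu_n$ be the biased belief. The identity becomes
$$
\mathbb E_{\psi_\lambda}[\theta\cdot R]=\bar m_n+\frac\lambda\nu\,\mathbb E_{\psi_\lambda}[\mathrm{Var}_\theta(R)].
$$
The left side is the derivative of $\lambda C_n^\lambda(R)$. Integrating gives
$$
\nu\big(C^b_n(R)-m\big)=W_n+O(1)+\frac1b\int_0^b\lambda\,\mathbb E_{\psi_\lambda}[\mathrm{Var}_\theta(R)]\,d\lambda.\tag{9}
$$

Fix $0<\eta<\sigma^2/4$. As in the proof of Lemma 1(b), $Z(0)\ge c_\delta e^{-2\delta n}$ for every $\delta\le1/2$. By Pinsker's inequality, $\mu_n$ therefore gives mass at most $c_1e^{-c_2n}$ to the complement of a ball of any fixed radius around $q_n$. Also $\psi_\lambda\le e^b\mu_n$ for $\lambda\le b$, and $\sup_{n\ge b}\|q_n-p\|_1\to0$ in probability. Choose the radius small and put $L=\max(1,2/c_2)$. Then (9) shows that, with probability tending to $1$,
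$$
\big|\nu(C^b_n(R)-m)-W_n-b\sigma^2/2\big|\le\eta b\qquad\text{for all }n\ge Lb.
$$

For $n<Lb$, Lemma 1 gives $C^b_n(R)\ge G(L,p,R)-o(1)>m$ with probability tending to $1$. Here $G(L,p,R)>m$ because $R$ is not constant. Moreover $\max_{n\le Lb}|W_n|=o(b)$ in probability. Up to vanishing probability, the event $\{Y>y\}$ thus lies between the two ruin events
$$
\Big\{\inf_n\,(W_n+ny/b)<-z_\pm\Big\},\qquad z_\pm=b(\sigma^2/2\pm2\eta).
$$

The positive root of $\mathbb E_p\,e^{-\ell(R-m+y/b)}=1$ is $\ell=(2y/\sigma^2+o(1))/b$. The steps of the walk are at least $-1$. Optional stopping of the martingale $e^{-\ell(W_n+ny/b)}$ therefore places the probability of ruin at level $z$ between $e^{-\ell(z+1)}$ and $e^{-\ell z}$. So the two probabilities tend to $\exp(-y(1\pm4\eta/\sigma^2))$. All these estimates are uniform on compact sets of strictly positive $p$. Letting $\eta\to0$ completes the proof. ∎

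## 5 Examples

**The two temperatures have different energies.** Take one state and three Bernoulli actions with means $0.6$, $0.5$ and $0.4$. For mean $m$, the threshold in Lemma 2(b) is $-(1-m)\log(1-m)$, which exceeds $0.34$ for the two better actions. The energies are therefore $0$, $0.1$ and $0.3$, and the critical constant in Theorem 3 is $c=10$. A softmax policy with known means has exponents $0$, $0.1$ and $0.2$ in $\alpha$. The last exponents differ because settling on the third action requires misjudging both of the others.

**The ramp is needed for frugality.** Let $\gamma=1/2$ and take two states $s$ and $z$.

- At $s$, pair $x$ yields reward $0.5$ and leads to $z$.
- The other pair at $s$ either yields $0.6$ and stays or, rarely, yields $0$ and leads to $z$.
- The only pair at $z$ returns to $s$, with reward $0$ or, rarely, reward $1$.

This MDP is irreducible. If the rare outcomes are rare enough, then $V^*(s)\approx1.2$ and $f_x^{V^*}\approx0.8$, so $\tau_x=0$.

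Under the constant schedule, all backups are close to $\max f$ during the first $\delta b$ steps, where $\delta$ is a small constant. With backups equal to $\max f$, the two pairs at $s$ have values $4/3$ and $19/15$. The agent therefore prefers $x$ throughout this period and plays it $\Omega(b)$ times. Under a ramp it plays $x$ only $o(b)$ times, with probability tending to $1$.

## 6 Discussion and Conclusions

We have shown that the optimism parameter of [1] is the inverse temperature of the learned policy. Theorem 2 also gives a frequentist reason to tilt a posterior exponentially: with a ramp, this is an asymptotically cheapest way to make the probability of each wrong policy decay exponentially in its total advantage.

That bounded optimism can fail is well known. Kolter and Ng [14] proved it for bonuses of order $1/n$, and Banihashem et al. [15] bounded the failure probability of myopic bandit agents up to constants in the exponent. For growing optimism, Cowan and Katehakis [16] obtained the almost sure regret of a bandit index with bonus $g(t)/n$, which is a precursor of Proposition 2. O'Donoghue [21] proved Bayesian regret bounds for an agent with exponential utility over epistemic uncertainty. Mete et al. [20] proved logarithmic regret for a related reward-biased algorithm in irreducible MDPs, under a sufficient condition that grows with the cube of the number of states. For the free energy agent, Theorem 3 gives the exact critical constant and the regret on both sides of it. There is no conflict with the lower bound of Burnetas and Katehakis [19], since a fixed $c$ is subcritical in environments with small gaps.

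The closest work is that of Fan and Glynn [9]. They find exact regret tail exponents for KL-UCB in bandits, as sums over better arms of infima of divergence ratios, and they prove a sharp trade-off with expected regret. Our Lemma 2(c) has the same form, and Proposition 3 and Theorem 2(c) follow their change-of-measure reasoning. Simchi-Levi et al. [17] determine the orders of such trade-offs in bandits, and Khodadadian and Moharrami [18] give upper bounds on regret tails in episodic MDPs. Our results add matching exponents for every policy of an MDP under replanning, the identification of the exponent with the total advantage, and the exponomial limit.

We have not determined the exact exponent for a constant schedule with several states, or for MDPs that are not covering. In those cases Theorem 1 gives only upper bounds. In the latter case the agent may have to traverse one uncertain pair in order to try another, so we expect the rate to involve flow constraints on the visit counts.
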